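# A Direct Proof of the Equivalence between Dalenius Leakage and $g$-Leakage

Claude

*Autonomous unpublished manuscript*

***Abstract*—Bordenabe and Smith showed that, for finite channels, multiplicative $g$-leakage (whenever it is defined) can be expressed as Dalenius min-entropy leakage, and conversely. We prove both directions of their theorem from one observation: the two leakages are the same scale-invariant function of a nonnegative matrix. The proof uses only the definitions. It needs no traces, no guessing strategies, and no factorization of a correlation into a prior and a channel.**

***Index Terms*—Quantitative information flow, Dalenius leakage, gain functions.**

## I. Introduction

An adversary who watches a channel with secret input $Y$ need not be trying to guess $Y$ itself. She may be choosing an action whose payoff depends on $Y$, as in *$g$-leakage* [2]. Or she may be trying to guess another secret that is correlated with $Y$, as in *Dalenius leakage* [1], [3]. The main theorem of Bordenabe and Smith [1, Theorem 4.1] says that each of these adversaries can be modeled as the other.

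An example shows why. Suppose that a patient's risk rating $Y$ is low, medium, or high, with probabilities $1/2$, $1/4$, and $1/4$. The adversary claims either "not high" or "not low", and gains 1 if she is right. Multiplying each gain by the probability of the rating gives this table:

| $M$ | low | medium | high |
|---|---|---|---|
| not high | $1/2$ | $1/4$ | $0$ |
| not low | $0$ | $1/4$ | $1/4$ |

With no observation she picks the heavier row, and expects to gain $3/4$. If a channel tells her whether the rating is high, she picks a row separately in each case, and expects $3/4+1/4=1$.

Now divide the table by its total, $5/4$, and read it as the joint distribution of a two-valued secret and $Y$. An adversary guessing this new secret also picks the heavier row, so the same channel raises her chance of success from $3/5$ to $4/5$. Both adversaries improve by a factor of $4/3$.

This paper shows that the general theorem needs nothing more:

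- We prove both directions, under the hypotheses of [1], by evaluating a single function of a matrix (Section IV).
- We read off what the same argument gives for additive leakage (Section V).

The theorem and the translations between gain functions and correlations come from [1]. Our contribution is the shorter argument that the translations work.

Sections II and III give the definitions, Section VI compares our proof with earlier ones, and Section VII concludes.

## II. Technical Background

We use the framework of [1], [2]. All sets are finite and nonempty, and $\mathbb{D}\mathcal{Y}$ is the set of probability distributions on $\mathcal{Y}$.

### A. Gain functions and vulnerability

A *gain function* $g:\mathcal{W}\times\mathcal{Y}\to[0,1]$ gives the payoff of guess $w$ when the secret is $y$. The *prior $g$-vulnerability* of $\psi\in\mathbb{D}\mathcal{Y}$ is

$$V_g[\psi]=\max_w\sum_y \psi_y\, g(w,y).$$

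The *identity gain function* $g_{id}$, whose guesses are the secret values themselves, pays 1 for the correct value and 0 for any other.

### B. Channels and leakage

A *channel* from $\mathcal{Y}$ to $\mathcal{Z}$ is a nonnegative matrix $C$, indexed by $\mathcal{Y}\times\mathcal{Z}$, whose rows sum to 1. The *posterior $g$-vulnerability* and the *$g$-leakage* are

$$V_g[\psi,C]=\sum_z\max_w\sum_y \psi_y\, C_{yz}\, g(w,y),
\qquad
\mathcal{L}_g(\psi,C)=\log\frac{V_g[\psi,C]}{V_g[\psi]}.$$

The leakage is defined exactly when $V_g[\psi]>0$, that is, when some product $\psi_y\,g(w,y)$ is nonzero. Otherwise the ratio is $0/0$, a case also excluded in [1, footnote 7].

## III. Dalenius Scenarios

Let a second secret $X$ be related to $Y$ by a *correlation* $J\in\mathbb{D}(\mathcal{X}\times\mathcal{Y})$. We treat the pair $(X,Y)$ as one secret with prior $J$. The channel reads only its second component, and the adversary is paid for guessing its first:

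$$C^*_{(x,y),z}=C_{yz},\qquad g_{id}^*(w,(x,y))=g_{id}(w,x)\quad (w\in\mathcal{X}).$$

*Definition 3.1 ([1, Definition 3.1]):* The prior and posterior *Dalenius Bayes vulnerabilities* are $DV[J]=V_{g_{id}^*}[J]$ and $DV[J,C]=V_{g_{id}^*}[J,C^*]$. The *Dalenius min-entropy leakage* is

$$\mathcal{DL}(J,C)=\log\frac{DV[J,C]}{DV[J]}.$$

## IV. The Equivalence

We can now state and prove the theorem of Bordenabe and Smith.

*Theorem 4.1:* Let $C$ be a channel from $\mathcal{Y}$ to $\mathcal{Z}$.

- For every $\psi\in\mathbb{D}\mathcal{Y}$ and $g:\mathcal{W}\times\mathcal{Y}\to[0,1]$ with $V_g[\psi]>0$, there is a $J\in\mathbb{D}(\mathcal{W}\times\mathcal{Y})$ such that $\mathcal{L}_g(\psi,C)=\mathcal{DL}(J,C)$.
- For every $J\in\mathbb{D}(\mathcal{X}\times\mathcal{Y})$, with marginal $\psi$ on $\mathcal{Y}$, there is a $g:\mathcal{X}\times\mathcal{Y}\to[0,1]$ such that $\mathcal{DL}(J,C)=\mathcal{L}_g(\psi,C)$.

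*Proof:* For a nonzero, nonnegative matrix $M$ with columns indexed by $\mathcal{Y}$, let

$$\ell(M)=\log\frac{\sum_z\max_w\sum_y M_{wy}\,C_{yz}}{\max_w\sum_y M_{wy}}.$$

Multiplying $M$ by a positive constant does not change $\ell(M)$. The definitions give

$$
\begin{array}{ll}
\mathcal{L}_g(\psi,C)=\ell(M) & \text{(where } M_{wy}=\psi_y\,g(w,y)\text{)}\\[6pt]
\mathcal{DL}(J,C)=\ell(J) & \text{(since } \sum_x J_{xy}\,g_{id}(w,x)=J_{wy}\text{)}.
\end{array}
$$

So it suffices to make $M$ and $J$ proportional.

Given $\psi$ and $g$, take $J=M/\lambda$, where $\lambda>0$ is the sum of the entries of $M$.

Given $J$, take $g(x,y)=J_{xy}/\psi_y$, reading $0/0$ as $0$. Since $0\le J_{xy}\le\psi_y$, this $g$ has values in $[0,1]$ and gives $M=J$. ■

Neither construction mentions $C$, so one choice of $J$ (or of $g$) serves for all channels with input $Y$. In particular, if one channel has greater $g$-leakage than another under $\psi$, then it has greater Dalenius min-entropy leakage under $J$. This is the consequence that [1, Section IV-A] uses to justify composition refinement.

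As in [1], the first part does not assert that $J$ has marginal $\psi$. In the example of Section I, the marginal is $(2/5,2/5,1/5)$.

## V. Additive Leakage

Taking differences in place of ratios gives the *additive* leakages

$$\mathcal{L}^+_g(\psi,C)=V_g[\psi,C]-V_g[\psi],\qquad \mathcal{DL}^+(J,C)=DV[J,C]-DV[J].$$

*Corollary 5.1:* The correlation constructed for the first part of Theorem 4.1 satisfies $\mathcal{L}^+_g(\psi,C)=\lambda\,\mathcal{DL}^+(J,C)$. The gain function constructed for the second part satisfies $\mathcal{L}^+_g(\psi,C)=\mathcal{DL}^+(J,C)$.

*Proof:* The numerator and denominator in $\ell(M)$ are $V_g[\psi,C]$ and $V_g[\psi]$, while those in $\ell(J)$ are $DV[J,C]$ and $DV[J]$. Scaling the matrix scales both numerator and denominator. We have $M=\lambda J$ in the first part and $M=J$ in the second. ■

The factor $\lambda$ was already noted in [1, Section VI]. It affects only the first direction.

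## VI. Related Work

Dalenius leakage was introduced by Alvim et al. [3], and the equivalence is due to Bordenabe and Smith [1]. Their proof of the first direction has five ingredients:

1. a formula for posterior vulnerability as a matrix trace, maximized over guessing strategies;
2. the cyclic property of trace, which brings the gain matrix next to the prior;
3. the normalization of that product to a correlation $J$;
4. a factorization of $J$ into a prior and a channel $B$, with a theorem identifying Dalenius vulnerability with the vulnerability of the cascade $BC$;
5. a second pass through the argument, with a one-column channel, for the prior vulnerability.

They sketch the converse as another use of the cyclic property. We keep only the normalization, and we prove the converse in full.

The shortest related arguments that we know are those of Romanelli, Chatzikokolakis, Palamidessi, and Piantanida [4], who reduce posterior $g$-vulnerability to posterior Bayes vulnerability in order to estimate it by machine learning. Their Theorem 4.1 already absorbs the gain into a normalized table by direct summation, without traces. That table pairs guesses with *outputs*, and is then split into a prior and a channel. Their Theorem 4.2, whose similarity to [1] they point out, builds a prior $\tau$ on guesses and a channel $R$ from guesses to inputs, treating zero-probability guesses separately. It shows that $V_g[\psi,C]$ is a constant multiple of the Bayes vulnerability of $\tau$ under $RC$.

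To obtain the equivalence from that result, one must still identify the cascade with a Dalenius scenario, match the prior vulnerabilities, and prove the converse. Our saving over this route is smaller than our saving over [1], and it comes from never splitting $J$. The objects $\tau$, $R$, and $RC$ then disappear, zero rows need no attention, and one expression covers both vulnerabilities and both directions.

Bordenabe, McIver, Morgan, and Rabehaja [5] carry these ideas to programs that update their state, again working through a factorization and a cascade. Saeidian, Cervia, Oechtering, and Skoglund [6, Theorem 2] prove a related equivalence between gain functions and randomized functions of the secret, for the leakage of a single output. As we recall, they too use a conditional probability as the gain function. A textbook account of Dalenius leakage is [7, Chapter 10]. Our recollection is that it follows the trace argument of [1], but we have not rechecked its text.

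## VII. Conclusion

A prior and a gain function affect $g$-leakage only through the table of products $\psi_y\,g(w,y)$, and only up to scale. Dalenius min-entropy leakage is the same function, applied to a table whose entries sum to 1. The equivalence follows by dividing the first table by its total, or the second by its column sums.
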